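# Sharp Inner-Loop Accuracy Thresholds for Fixed-Target DQN

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-target DQN solves each of its regression problems only partially. Liu et al. (2026) proved that it still converges in $\ell_\infty$ if every inner loop multiplies the excess loss by a small factor $\alpha$. Their thresholds have order $\underline w(1-\gamma)^2$ for MSE, $\underline w(1-\gamma)$ for soft Huber and $1-\gamma$ for soft-$\ell_\infty$, where $\underline w$ is the smallest replay probability. We raise these to
$$\underline w(1-\gamma)^{1/2},\qquad \underline w(1-\gamma)^{1/4},\qquad (1-\gamma)^{1/2},$$
with the same linear rate and no larger limiting radius. The result holds on every finite MDP if the target retains a fixed fraction of the current prediction. It also holds for the unmodified target if every state has a self-transition probability bounded away from zero. Diverging examples show that all three orders are optimal, and that without one of these two conditions the earlier orders cannot be improved. The main tool is a mixed-norm estimate: an averaged $\ell_\infty$ contraction amplifies Euclidean errors into its residual by only the fourth root of the effective horizon, in every dimension.

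## 1 Introduction

A Deep Q-Network [10] alternates between freezing a Bellman target and regressing onto it. The regression stops after finitely many steps, so a convergence theory must say how much progress is enough. Liu et al. [9] measure progress by the factor $\alpha$ by which the excess surrogate loss is multiplied, and they give a sufficient threshold on $\alpha$ for each of three losses. These thresholds deteriorate quickly with the effective horizon $1/(1-\gamma)$, quadratically in the case of MSE.

Their proof asks every outer step to contract, and in doing so it discards two pieces of information. First, the inner-loop error is controlled by the Bellman residual, which can be much smaller than the distance to $Q^\star$. The two remain comparable when the iterates oscillate rapidly, and a little averaging suppresses such oscillations. Second, MSE and soft Huber control the *Euclidean* norm of the error. The inner loop therefore cannot commit its worst error on many coordinates at once. This second fact is harder to use, because the Bellman operator is nonlinear and can expand Euclidean distances by a factor that grows with the number of states.

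This paper uses both facts. (i) We bound the residuals of inexact averaged $\ell_\infty$ contractions in terms of Euclidean errors, with no dependence on dimension (Proposition 3.7). (ii) We deduce thresholds that exceed those of [9] by the powers $3/2$, $3/4$ and $1/2$ of the effective horizon (Theorem 3.4). (iii) We prove matching lower bounds (Theorem 3.8).

## 2 Background

### 2.1 Notation and Definitions

The norms $\|x\|_2$ and $\|x\|_\infty$ are unweighted. We assume $\gamma\in[1/2,1)$ and write
$$u:=1-\gamma,\qquad \lambda:=\frac{1+\gamma}{2}.$$
For a real sequence $a=(a_t)$, its discounted norm at time $n$ is
$$[a]_n:=\Big(\sum_{t=0}^n\lambda^{2(n-t)}a_t^2\Big)^{1/2}.$$

### 2.2 Reinforcement Learning

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP. Its Bellman optimality operator
$$(TQ)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a')$$
is a $\gamma$-contraction in $\ell_\infty$, with fixed point $Q^\star$. The outer iterates $Q_t$ belong to a function class $\mathcal Z$. We track their error and their residual,
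$$E_t:=\|Q_t-Q^\star\|_\infty,\qquad D_t:=\|TQ_t-Q_t\|_\infty .$$

### 2.3 Surrogate methods

As in [5] and [9, Appendix C.1], the target at outer step $t$ is
$$Z_t:=T_\eta Q_t,\qquad T_\eta:=(1-\eta)I+\eta T,\qquad \eta\in(0,1].$$
Standard DQN has $\eta=1$. For a loss $\mathcal L$, let $\mathcal L_t^\star:=\inf_{Q\in\mathcal Z}\mathcal L(Q-Z_t)$. The *$\alpha$-condition* is
$$\mathcal L(Q_{t+1}-Z_t)-\mathcal L_t^\star\le\alpha\big(\mathcal L(Q_t-Z_t)-\mathcal L_t^\star\big).\tag{1}$$
Nothing else is assumed about the inner optimizer.

### 2.4 Surrogate Losses for Q learning

Let $w$ be the replay distribution, with $j$ ranging over $\mathcal S\times\mathcal A$, and let $\beta>0$. The MSE, soft Huber (LC) and soft-$\ell_\infty$ (LSC) losses of [9] are
$$\mathcal L_{\rm MSE}(x)=\frac12\sum_jw_jx_j^2,\qquad \mathcal L_{\rm LC}(x)=\frac1{\beta^2}\sum_jw_j\log\cosh(\beta x_j),$$
$$\mathcal L_{\rm LSC}(x)=\frac1\beta\log\sum_jw_j\cosh(\beta x_j).$$

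## 3 Main Contribution

Section 3.1 states the thresholds, the estimate behind them, and the lower bounds. Section 3.2 derives step budgets, and Section 3.3 describes the implementation. All proofs are in the appendices.

### 3.1 α-conditions for Surrogate Losses

**Definition 3.1 (Inherent Bellman error).** Let
$$\varepsilon_\eta:=\sup_{Q\in\mathcal Z}\inf_{Q'\in\mathcal Z}\|Q'-T_\eta Q\|_\infty,$$
which we take to be finite.

For $\eta=1$ this is the quantity $\varepsilon_\infty$ of [9]. If $\mathcal Z$ is convex, then $\varepsilon_\eta\le\eta\varepsilon_\infty$: when $Q'$ approximates $TQ$, use $(1-\eta)Q+\eta Q'$ to approximate $T_\eta Q$.

**Assumption 3.2 (Full coverage).** $\underline w:=\min_jw_j>0$.

The limiting radii are expressed through the following per-step biases:
$$b_{\rm MSE}=\sqrt{\frac{1-\alpha}{\underline w}}\,\varepsilon_\eta,\qquad b_{\rm LC}=\frac{1-\alpha}{\underline w}\,\varepsilon_\eta+\frac{\log2}{\beta},\qquad b_{\rm LSC}=(1-\alpha)\varepsilon_\eta+\frac{\log(2/\underline w)}{\beta}.$$
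In this notation, Theorem 3.3 of [9] treats $\eta=1$ and requires $\alpha$ to be below, respectively,
$$\underline w\Big(\frac{1-\gamma}{1+\gamma}\Big)^2,\qquad \underline w\,\frac{1-\gamma}{1+\gamma},\qquad \frac{1-\gamma}{1+\gamma}.\tag{2}$$
At a quarter of the first threshold, or half of either of the others, it gives $E_t\le\lambda^tE_0+2b_{\tt sur}/(1-\gamma)$. We go beyond (2) under the following condition.

**Assumption 3.3 (Laziness).** For some $q\in(0,1/8]$, one of the following holds.

- **(a) Relaxed target.** $\eta=1-q$, and the MDP is arbitrary.
- **(b) Standard target.** $\eta=1$, and $\gamma P(s|s,a)\ge q$ for all $(s,a)$.

**Theorem 3.4 (Enlarged α-ranges).** *Suppose Assumptions 3.2 and 3.3 hold, and define*
$$\boxed{\ \bar\alpha_{\rm MSE}=\frac{\underline w\,q^{3/2}(1-\gamma)^{1/2}}{36},\qquad \bar\alpha_{\rm LC}=\frac{\underline w\,q^{3/4}(1-\gamma)^{1/4}}{6},\qquad \bar\alpha_{\rm LSC}=\frac{q^{1/2}(1-\gamma)^{1/2}}{18}.\ }$$
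*Fix ${\tt sur}\in\{\rm MSE,LC,LSC\}$. Let $(Q_t)\subset\mathcal Z$ satisfy (1) at every step, with $0\le\alpha<\bar\alpha_{\tt sur}$. Put $\tau=\sqrt{\alpha/\bar\alpha_{\rm MSE}}$ for MSE, and $\tau=\alpha/\bar\alpha_{\tt sur}$ otherwise. Then, for all $t\ge0$,*
$$E_t\le\Big(\frac{1+\gamma}2\Big)^t\Big(E_0+\frac{\tau D_0}{3(1-\tau)(1-\gamma)}\Big)+\frac{5\,b_{\tt sur}}{4(1-\tau)(1-\gamma)}.\tag{3}$$
*In particular, if $\tau\le3/8$, then*
$$E_t\le\Big(\frac{1+\gamma}2\Big)^t\Big(E_0+\frac{D_0}{5(1-\gamma)}\Big)+\frac{2b_{\tt sur}}{1-\gamma}.$$

The last bound has the rate and the radius formula of [9]. Since $b_{\tt sur}$ is nonincreasing in $\alpha$, using a larger $\alpha$ does not enlarge this radius. The transient has an additional term proportional to $D_0/(1-\gamma)$, which is the usual a priori bound on $E_0$.

**Remark 3.5 (Bias-free condition).** Suppose LC or LSC is used with $\alpha<\bar\alpha_{\rm MSE}$. Then (3) holds with $\tau=\sqrt{\alpha/\bar\alpha_{\rm MSE}}$ and with $\varepsilon_\eta/\underline w$ in place of $b_{\tt sur}$. If $\varepsilon_\eta=0$, the iterates converge to $Q^\star$ for every $\beta$. This improves the horizon dependence of [9, Remark 3.4] in the same way.

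**Remark 3.6 (Smaller $\eta$).** The proof of case (a) uses only that $T$ is an $\ell_\infty$ contraction. For $\eta<7/8$ we have $T_\eta=\frac18I+\frac78T_{8\eta/7}$. The theorem therefore applies with $q=1/8$, after multiplying both $1-\gamma$ and $D_0$ by $8\eta/7$.

Theorem 3.4 rests on the next proposition, which does not involve an MDP.

**Proposition 3.7 (Residual amplification).** *Let $T:\mathbb R^m\to\mathbb R^m$ be any $\gamma$-contraction in $\ell_\infty$, and let $q\in(0,1/8]$. Suppose*
$$x_{t+1}=qx_t+(1-q)Tx_t+e_t$$
*with arbitrary errors $e_t$, and put $D_t=\|Tx_t-x_t\|_\infty$. For $p\in\{2,\infty\}$ and all $n\ge0$,*
$$[D]_n\le\frac{2\lambda^nD_0}{q^{1/4}u^{3/4}}+\kappa_p\,\big[\|e\|_p\big]_n,\qquad \kappa_2=\frac5{q^{3/4}u^{1/4}},\qquad \kappa_\infty=\frac{17}{q^{1/2}u^{1/2}}.$$

The case $p=2$ is the main point. Its proof indexes coordinates by the *value of their residual*. An error $e_t(j)$ is covered by a tent function on the residual axis, with height $|e_t(j)|$ and area $2e_t(j)^2/q$. The total area is proportional to $\|e_t\|_2^2$, whatever the dimension. An energy estimate then bounds the residuals by this area.

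**Theorem 3.8 (Matching lower bounds).** *There is an absolute constant $C$ with the following property. Let $\eta=1-q$ with $q\in[0,1/8]$, let $\beta>0$, and let $0<\underline w\le\sqrt{1-\gamma}/22$. Put $\bar q=\max\{q,1-\gamma\}$, and suppose*
$$\alpha\ge C\cdot\begin{cases}\underline w\,\bar q^{3/2}(1-\gamma)^{1/2},&{\tt sur}={\rm MSE},\\ \underline w\,\min\{\bar q,(1-\gamma)^{1/4}\},&{\tt sur}={\rm LC},\\ \bar q^{1/2}(1-\gamma)^{1/2},&{\tt sur}={\rm LSC}.\end{cases}$$
*Then there are a finite MDP, a replay distribution with minimum $\underline w$, and a sequence in the tabular class that satisfies (1) at every step and has $E_t\to\infty$.*

For fixed $q>0$, all three thresholds of Theorem 3.4 thus have the optimal dependence on $\underline w$ and $1-\gamma$ in this range. When $q\ge1-\gamma$, the MSE and LSC thresholds also have the optimal dependence on $q$. The examples transfer to case (b) (Appendix C.4). At $q=0$, the theorem shows that (2) is optimal up to constants, so Assumption 3.3 cannot simply be dropped.

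The table gives the ratio of $\bar\alpha_{\tt sur}$ to the threshold in (2), for $q=1/8$. The constants have not been optimized, and for LSC the gain appears only at longer horizons.

| $\gamma$ | MSE | LC | LSC |
|---|---|---|---|
| 0.99 | 4.9 | 2.2 | 0.39 |
| 0.999 | 155 | 12 | 1.2 |
| 0.9999 | 4900 | 70 | 3.9 |

### 3.2 Inner Loop Analysis

In the tabular setting, Proposition 3.6 of [9] shows that $K\ge\underline w^{-1}\log(1/\alpha)$ normalized sign-descent steps achieve (1) for MSE. Its proof applies to any frozen target. Taking $\tau=3/8$ in Theorem 3.4, it suffices to use
$$K_{\rm MSE}\ge\frac1{\underline w}\Big(\log\frac1{\underline w}+\frac12\log\frac1{1-\gamma}+\frac32\log\frac1q+\log256\Big).$$
The coefficient of $\log\frac1{1-\gamma}$ in $\log(1/\alpha)$ falls from $2$ to $1/2$ for MSE, from $1$ to $1/4$ for LC, and from $1$ to $1/2$ for LSC. For a linearly convergent inner solver, the polynomial gain in $\alpha$ is therefore a constant-factor gain in this term of the budget.

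### 3.3 Algorithms

Case (b) needs no change to DQN. In case (a), the label of a transition $(s,a,r,s')$ becomes
$$Y=q\,Q_t(s,a)+(1-q)\Big(r+\gamma\max_{a'}Q_t(s',a')\Big).$$
Its conditional mean is $Z_t(s,a)$. The cost is one additional evaluation of the frozen network, and synchronization remains a hard copy.

## 4 Related Works

The closest work is Liu et al. [9], from which we take the losses, the form of (1), and the conversion of loss bounds into norm bounds. Lemma A.1 strengthens that conversion from $\ell_\infty$ to $\ell_2$. The $\alpha$-condition and the relaxed surrogate target come from D'Orazio et al. [5], who treat strongly monotone Euclidean problems and give a rotating example of divergence. Our lower bounds also use rotations. Classical analyses of fitted iteration [11] propagate a given error sequence, whereas under (1) the errors depend on the current residual. Weissmann et al. [13] and Lee [8] study target-update schedules for specific stochastic or linear inner dynamics.

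The relaxed update is the Krasnosel'skii–Mann iteration, related in dynamic programming to Schweitzer's aperiodicity transformation [12]. Baillon and Bruck [1] and Cominetti, Soto and Vaisman [3] bound its residual by comparing iterates at two different times, a device that we also use. Bravo, Cominetti and Pavez-Signé [2, Theorem 1.1] allow errors, measured in the norm in which the map is nonexpansive. In their bound, an error made $k$ steps ago has weight of order $(qk)^{-1/2}$. The case $p=\infty$ of Proposition 3.7 is a discounted counterpart of that result, and the square-root mechanism behind the LSC threshold belongs to this literature. That case alone gives only $\underline w(1-\gamma)$ for MSE and $\underline w(1-\gamma)^{1/2}$ for LC. The optimal orders require the case $p=2$, for which we know of no earlier counterpart.

Our energy estimate adapts the entropy inequalities of scalar conservation laws and their monotone discretizations [7, 4]. Integrating errors over the set of slopes is in the spirit of the Alexandrov maximum principle [6, Section 9.1]. The final feedback step is the small-gain argument of Zames [14]. The required inequalities are all proved below.

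## 5 Conclusion and Limitations

With a fixed amount of laziness, the admissible inner-loop factor scales with the powers $1/2$, $1/4$ and $1/2$ of $1-\gamma$ for MSE, soft Huber and soft-$\ell_\infty$. None of these powers can be lowered.

As in [9], the guarantee concerns population losses, assumes coverage, and is conditional on (1). It bounds the whole trajectory without asserting that each step contracts, and its transient constant is larger than that of [9]. In case (a) with a nonconvex class, $\varepsilon_\eta$ may exceed $\varepsilon_\infty$; case (b) has no such caveat. The optimal dependence of the LC threshold on $q$ remains open, as does the regime $\underline w\gg\sqrt{1-\gamma}$. We report no experiments.

## A Proof of Theorem 3.4 and Remark 3.5

This appendix uses Proposition 3.7, which is proved independently in Appendix B.

### A.1 Setup and outer-loop recursion

Put $e_t:=Q_{t+1}-Z_t$. Since $\eta\ge7/8$,
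$$E_{t+1}\le(1-7u/8)E_t+\|e_t\|_\infty .$$
We have $\lambda=1-u/2$ and $u\le1/2$, so $2\lambda^2\le2-11u/8$. Hence
$$\sum_{k\ge0}\Big(\frac{1-7u/8}{\lambda}\Big)^{2k}=\frac{\lambda^2}{(3u/8)(2-11u/8)}\le\frac4{3u}.$$
Unrolling the recursion and applying Cauchy–Schwarz gives, for $p\in\{2,\infty\}$,
$$E_{n+1}\le\lambda^{n+1}E_0+\sqrt{\frac4{3u}}\,\big[\|e\|_p\big]_n.\tag{4}$$

### A.2 Surrogate comparison lemmas

Write $\psi=\log\cosh$, and recall that $|v|-\log2\le\psi(v)\le|v|$.

**Lemma A.1.** *For every vector $x$,*
$$\tfrac12\underline w\|x\|_2^2\le\mathcal L_{\rm MSE}(x)\le\tfrac12\|x\|_\infty^2,$$
$$\underline w\,\psi(\beta\|x\|_2)\le\beta^2\mathcal L_{\rm LC}(x)\le\beta\mathcal L_{\rm LSC}(x)\le\psi(\beta\|x\|_\infty),$$
$$\mathcal L_{\rm LSC}(x)\ge\|x\|_\infty-\beta^{-1}\log(2/\underline w).$$

*Proof.* The first line is immediate. For the second, the function $v\mapsto\psi(\sqrt v)$ vanishes at $0$ and has the decreasing derivative $\tanh(\sqrt v)/(2\sqrt v)$. It is therefore concave and subadditive, so $\psi(\beta\|x\|_2)\le\sum_j\psi(\beta x_j)$. This gives the first inequality. The next is Jensen's inequality, and the last follows from $|x_j|\le\|x\|_\infty$. The third line follows from $\sum_jw_j\cosh(\beta x_j)\ge\frac12\underline w\,e^{\beta\|x\|_\infty}$. □

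**Lemma A.2.** *Condition (1) implies $\|e_t\|_p\le\rho D_t+b_{\tt sur}$, where*
$$(p,\rho)=\begin{cases}(2,\ \sqrt{\alpha/\underline w}),&{\rm MSE},\\ (2,\ \alpha/\underline w),&{\rm LC},\\ (\infty,\ \alpha),&{\rm LSC}.\end{cases}$$

*Proof.* Condition (1) reads $\mathcal L(e_t)\le\alpha\mathcal L(Q_t-Z_t)+(1-\alpha)\mathcal L_t^\star$. We have $\|Q_t-Z_t\|_\infty\le D_t$ and $\inf_{Q\in\mathcal Z}\|Q-Z_t\|_\infty\le\varepsilon_\eta$. Lemma A.1 gives, for the three losses in turn,
$$\underline w\|e_t\|_2^2\le\alpha D_t^2+(1-\alpha)\varepsilon_\eta^2,$$
$$\underline w\big(\|e_t\|_2-\beta^{-1}\log2\big)\le\alpha D_t+(1-\alpha)\varepsilon_\eta,$$
$$\|e_t\|_\infty-\beta^{-1}\log(2/\underline w)\le\alpha D_t+(1-\alpha)\varepsilon_\eta.$$
Take a square root in the first inequality and rearrange the other two. □

### A.3 Proof of Theorem 3.4

Set
$$C_0=3q^{-1/4}u^{-3/4},\qquad K_2=6q^{-3/4}u^{-1/4},\qquad K_\infty=18(qu)^{-1/2}.$$
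Note that $K_p\ge\kappa_p+2$. We first show that
$$[D]_n\le C_0\lambda^nD_0+K_p\big[\|e\|_p\big]_n.\tag{5}$$

**Case (a).** Apply Proposition 3.7 with $x_t=Q_t$.

**Case (b).** Let $V_t(s)=\max_aQ_t(s,a)$, and define
$$(T'V)(s)=\frac1{1-q}\max_a\Big\{r(s,a)+\sum_{s'}\big(\gamma P(s'|s,a)-q\mathbf 1_{s'=s}\big)V(s')\Big\}.$$
The coefficients in the sum are nonnegative and add up to $\gamma-q$. Thus $T'$ has Lipschitz constant at most $(\gamma-q)/(1-q)\le\gamma$ in $\ell_\infty$. Maximizing $Q_{t+1}=TQ_t+e_t$ over actions gives
$$V_{t+1}=qV_t+(1-q)T'V_t+e'_t,\qquad |e'_t(s)|\le\max_a|e_t(s,a)|.$$
In particular, $\|e'_t\|_p\le\|e_t\|_p$.

Let $D'_t=\|T'V_t-V_t\|_\infty$. Then $(1-q)D'_0=\|\max_aTQ_0-\max_aQ_0\|_\infty\le D_0$. Moreover,
$$D_{t+1}\le\|TQ_{t+1}-TQ_t\|_\infty+\|e_t\|_\infty\le\gamma\|V_{t+1}-V_t\|_\infty+\|e_t\|_\infty\le\lambda\big((1-q)D'_t+2\|e_t\|_p\big).$$
Consequently,
$$[D]_n\le\lambda^nD_0+(1-q)[D']_n+2\big[\|e\|_p\big]_n.$$
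Applying Proposition 3.7 to $(V_t)$ proves (5).

**Closing the loop.** With $(p,\rho)$ from Lemma A.2, we have $\rho K_p=\tau<1$. Also $[1]_n^2\le(1-\lambda^2)^{-1}\le8/(7u)$. Lemma A.2 and (5) therefore give
$$(1-\tau)\big[\|e\|_p\big]_n\le\rho C_0\lambda^nD_0+\sqrt{\frac8{7u}}\,b_{\tt sur}.$$
Since $C_0/K_2=\frac12\sqrt{q/u}$ and $C_0/K_\infty=(qu)^{1/4}/(6\sqrt u)$, we have $\rho C_0\le0.18\,\tau/\sqrt u$ in both cases. Substitute into (4), and use
$$0.18\sqrt{4/3}\le\frac14\le\frac\lambda3,\qquad \sqrt{32/21}\le\frac54.$$
This proves (3) for $t\ge1$. The case $t=0$ is trivial. □

### A.4 Proof of Remark 3.5

For LC and LSC, condition (1) and the second line of Lemma A.1 give
$$\psi(\beta\|e_t\|_2)\le\frac\alpha{\underline w}\psi(\beta D_t)+\frac1{\underline w}\psi(\beta\varepsilon_\eta).$$
Since $\alpha/\underline w\le1$ and $\psi(\sqrt{\cdot})$ is concave, the first term is at most $\psi(\beta\sqrt{\alpha/\underline w}\,D_t)$. Since $\psi$ is convex and $\psi(0)=0$, the second is at most $\psi(\beta\varepsilon_\eta/\underline w)$, and $\psi$ is superadditive on $[0,\infty)$. Hence
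$$\|e_t\|_2\le\sqrt{\alpha/\underline w}\,D_t+\varepsilon_\eta/\underline w.$$
Use this in place of Lemma A.2 in Appendix A.3. □

## B Proof of Proposition 3.7

**Basic setup.** In this appendix,
$$\eta=1-q,\qquad \theta=\frac q2,\qquad \sigma=\frac{2u}3,\qquad \delta_t=Tx_t-x_t.$$
We have $\sigma\le1/3$. Since $\eta(\eta-\theta)\ge\frac78\cdot\frac{13}{16}>\frac23$, we also have
$$\sigma\le\eta(\eta-\theta)u.\tag{6}$$
We replace each error vector by a scalar function (Step 1) and dominate the iteration by a scalar array (Step 2). We then prove a local energy inequality for this array (Step 3), sum it (Step 4), and extract the residuals (Step 5).

### Step 1: Scalar envelopes of the errors

For $p=\infty$, let $G_t$ be the constant function $\|e_t\|_\infty$. For $p=2$, let
$$G_t(v)=\max_j\Big(|e_t(j)|-\theta\,\big|v-\operatorname{sgn}(e_t(j))\,\delta_t(j)\big|\Big)_+ .$$
In both cases $G_t$ is piecewise linear and $\theta$-Lipschitz, and for every $j$,
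$$0\le G_t\le\|e_t\|_\infty,\qquad e_t(j)\le G_t(\delta_t(j)),\qquad -e_t(j)\le G_t(-\delta_t(j)).\tag{7}$$
For $p=2$, summing the areas of the tents gives
$$\int_{\mathbb R}G_t\le\frac2q\|e_t\|_2^2.\tag{8}$$

Define
$$F_t(v)=\eta v+G_t(v),\qquad M_t(a,b)=a+F_t(b-a).$$
The slopes of $F_t$ lie in $[\eta-\theta,\eta+\theta]\subset(0,1)$, so $M_t$ is nondecreasing in both arguments. For $0\le k\le t$, put
$$d(t,k)=\|x_t-x_k\|_\infty,\qquad c(t,k)=\|Tx_t-x_k\|_\infty.$$
Fix a coordinate $j$ and a sign, and write $\xi_t=\pm x_t(j)$ and $y_t=\pm(Tx_t)(j)$. By (7),
$$\xi_{t+1}-\xi_k\le M_t(\xi_t-\xi_k,\ y_t-\xi_k),\qquad y_t-\xi_{k+1}\le M_k(y_t-\xi_k,\ y_t-y_k).$$
Use the monotonicity of $M_t,M_k$ and the bound $y_t-y_k\le\gamma d(t,k)$. Maximizing over coordinates and signs gives
$$d(t+1,k)\le M_t\big(d(t,k),c(t,k)\big)\qquad(k\le t),\tag{9}$$
$$c(t,k+1)\le M_k\big(c(t,k),\gamma d(t,k)\big)\qquad(k<t).\tag{10}$$

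### Step 2: A scalar comparison array

Let
$$f_t(v)=v-F_t(v)=qv-G_t(v),\qquad g_t(v)=v+F_t(-v)=qv+G_t(-v).$$
Both functions have slopes in $[q/2,3q/2]$. For $0\le k\le t$, define
$$z(t,0)=(1-\sigma)^tD_0,\qquad z(t+1,k+1)=(1-\sigma)z(t,k)+A(t,k)+B(t,k),\tag{11}$$
where
$$A(t,k)=g_k(z(t+1,k))-g_k(z(t,k)),$$
$$B(t,k)=\begin{cases}f_t(z(t,k+1))-f_t(z(t,k)),&k<t,\\ g_t(z(t,t))-f_t(z(t,t)),&k=t.\end{cases}$$
This determines $z(t+1,\cdot)$ from $z(t,\cdot)$, in increasing order of the second index. Write $\zeta_t=z(t,t)$.

**Lemma B.1 (Comparison).** *$D_t\le\zeta_t$ for every $t$.*

*Proof.* For $k\le t$, put
$$W(t,k)=\sum_{l=k}^{t-1}F_l(z(l,k)),\qquad U(t,k)=\sum_{l=k}^{t-1}z(l,k).$$
We first check that, for $k<t$,
$$W(t,k+1)+z(t,k+1)=W(t,k)+g_k(z(t,k))-\sigma U(t,k).\tag{12}$$
At $t=k+1$, this reads $\zeta_{k+1}=F_k(\zeta_k)+g_k(z(k+1,k))-\sigma\zeta_k$, which is the diagonal case of (11). When $t>k$ increases by one, the left side of (12) increases by
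$$z(t+1,k+1)-f_t(z(t,k+1)),$$
and the right side increases by
$$(1-\sigma)z(t,k)-f_t(z(t,k))+A(t,k).$$
These increments are equal by (11), so (12) holds.

We now prove by induction on $t$ that, for all $k\le t$,
$$d(t,k)\le W(t,k),\qquad c(t,k)\le W(t,k)+z(t,k).\tag{13}$$
The first inequality is trivial at $t=0$. Suppose it holds at time $t$. Then $W(t,k)\ge0$. Since $G_l\ge0$, we also have $\eta U(t,k)\le W(t,k)$. By (6),
$$\sigma U(t,k)\le(\eta-\theta)u\,W(t,k).\tag{14}$$

We prove the second inequality at time $t$ by induction on $k$. For $k=0$, the geometric sum gives $D_0=z(t,0)+\sigma U(t,0)$. Thus (14) yields
$$c(t,0)\le\gamma d(t,0)+D_0\le W(t,0)+z(t,0).$$
For the step from $k<t$ to $k+1$, write $W,U,z$ for their values at $(t,k)$. Then
$$\begin{aligned}c(t,k+1)&\le M_k(W+z,\gamma W)&&\text{by (10)}\\ &=W+z+F_k(-z-uW)\\ &\le W+g_k(z)-(\eta-\theta)uW&&\text{since }F_k'\ge\eta-\theta\text{ and }W\ge0\\ &\le W+g_k(z)-\sigma U&&\text{by (14)}\\ &=W(t,k+1)+z(t,k+1)&&\text{by (12)}.\end{aligned}$$

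Finally, (9) gives $d(t+1,k)\le W(t,k)+F_t(z(t,k))=W(t+1,k)$ for $k\le t$. The case $k=t+1$ is trivial. This proves (13), and taking $k=t$ gives $D_t=c(t,t)\le\zeta_t$. □

### Step 3: A local energy inequality

Define
$$\Phi_t(a)=2\int_0^avf_t'(v)\,dv,\qquad \Psi_t(a)=2\int_0^avg_t'(v)\,dv.$$
For every real $a$,
$$0\le\Phi_t(a)\le\tfrac{3q}2a^2,\qquad 0\le\Psi_t(a)\le\tfrac{3q}2a^2.\tag{15}$$

**Lemma B.2.** *Let $(h,\Theta)$ be $(f_t,\Phi_t)$ or $(g_t,\Psi_t)$. For real $a,b$ and $\Delta=h(b)-h(a)$,*
$$2a\Delta+3\Delta^2+\tfrac q5(b-a)^2\le\Theta(b)-\Theta(a).$$

*Proof.* We have $\Theta(b)-\Theta(a)=2a\Delta+H$, where $H=2\int_a^b(v-a)h'(v)\,dv$. For either order of $a$ and $b$, the bound $h'\ge q/2$ gives $H\ge\frac q2(b-a)^2$. The bound $|v-a|\ge\frac2{3q}|h(v)-h(a)|$ gives $H\ge\frac2{3q}\Delta^2\ge\frac{16}3\Delta^2$. Hence
$$H-3\Delta^2\ge\tfrac7{16}H\ge\tfrac q5(b-a)^2.\qquad\square$$

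Square (11), divide by $1-\sigma$, and use $(A+B)^2/(1-\sigma)\le3A^2+3B^2$. With $A=A(t,k)$ and $B=B(t,k)$, this gives
$$\frac{z(t+1,k+1)^2}{1-\sigma}-(1-\sigma)z(t,k)^2\le2z(t,k)(A+B)+3A^2+3B^2.$$
Apply Lemma B.2 to the terms containing $A$. When $k<t$, apply it also to those containing $B$. We obtain
$$\begin{aligned}&\frac{z(t+1,k+1)^2}{1-\sigma}-(1-\sigma)z(t,k)^2+\frac q5\big(z(t+1,k)-z(t,k)\big)^2\\ &\qquad\le\Psi_k(z(t+1,k))-\Psi_k(z(t,k))+J(t,k),\end{aligned}\tag{16}$$
where
$$J(t,k)=\begin{cases}\Phi_t(z(t,k+1))-\Phi_t(z(t,k)),&k<t,\\ 2\zeta_tB(t,t)+3B(t,t)^2,&k=t.\end{cases}$$

### Step 4: Summation

Fix $N>n$. Multiply (16) by $\omega_k:=\lambda^{-2k}$, and sum over $0\le k\le n$ and $k\le t<N$.

*Left side.* Let $\nu=\lambda^2/(1-\sigma)$. From $\lambda=1-u/2$, $\sigma=2u/3$ and $u\le1/2$, we get
$$\frac23\le\nu\le1,\qquad \nu-(1-\sigma)\ge\frac u3,\qquad \sum_{t\ge0}z(t,0)^2=\frac{D_0^2}{\sigma(2-\sigma)}\le\frac{D_0^2}u.$$
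Since $\omega_k/(1-\sigma)=\nu\omega_{k+1}$, the first two terms of (16) sum exactly to
$$\sum_{k=0}^n\omega_k\Big[(\nu-1+\sigma)\sum_{t=k}^{N-1}z(t,k)^2+\nu z(N,k)^2\Big]+\frac{\omega_n}{1-\sigma}\sum_{t=n+1}^Nz(t,n+1)^2-\nu\sum_{t=0}^Nz(t,0)^2.\tag{17}$$

*Right side.* The $\Psi$ terms telescope in $t$ to
$$\sum_{k=0}^n\omega_k\big[\Psi_k(z(N,k))-\Psi_k(\zeta_k)\big].$$
For fixed $t$, sum the $\Phi$ terms by parts in $k$. The weights increase and $\Phi_t\ge0$. The result is therefore at most $\omega_t\Phi_t(\zeta_t)$ if $t\le n$, and at most $\omega_n\Phi_t(z(t,n+1))$ if $t>n$. By (15), the terms $\Psi_k(z(N,k))$ and $\Phi_t(z(t,n+1))$ are absorbed by the corresponding squares in (17).

What remains on the right is $\sum_{t=0}^n\omega_tI_t$, where
$$I_t=\Phi_t(\zeta_t)-\Psi_t(\zeta_t)+2\zeta_tB(t,t)+3B(t,t)^2.$$
We have $(g_t-f_t)(v)=G_t(v)+G_t(-v)$, and $\zeta_t\ge0$ by Lemma B.1. Integration by parts gives
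$$I_t=2\int_{-\zeta_t}^{\zeta_t}G_t(v)\,dv+3\big(G_t(\zeta_t)+G_t(-\zeta_t)\big)^2.\tag{18}$$
Letting $N\to\infty$, we conclude that
$$\sum_{k=0}^n\omega_k\sum_{t\ge k}\Big[\frac u3z(t,k)^2+\frac q5\big(z(t+1,k)-z(t,k)\big)^2\Big]\le\frac{D_0^2}u+\sum_{t=0}^n\omega_tI_t.\tag{19}$$
In particular, each sequence $(z(t,k))_{t\ge k}$ is square-summable.

### Step 5: Conclusion

Let $a=(a_l)_{l\ge0}$ be square-summable, and put $(\nabla a)_l=a_{l+1}-a_l$. Then
$$a_0^2=\sum_l(a_l^2-a_{l+1}^2)\le2\|a\|_2\|\nabla a\|_2,$$
and so
$$\frac u3\|a\|_2^2+\frac q5\|\nabla a\|_2^2\ge\sqrt{\frac{qu}{15}}\,a_0^2\ge c_0a_0^2,\qquad c_0:=\frac{\sqrt{qu}}4\le\frac1{16}.$$
Apply this to each inner sum in (19). Set $X^2=\sum_{t\le n}\omega_t\zeta_t^2$ and $Y^2=\sum_{t\le n}\omega_t\|e_t\|_p^2$, with $X,Y\ge0$. Then
$$c_0X^2\le\frac{D_0^2}u+\sum_{t=0}^n\omega_tI_t.$$

For $p=2$, equations (7), (8) and (18) give
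$$I_t\le\Big(\frac4q+12\Big)\|e_t\|_2^2\le\frac{11}{2q}\|e_t\|_2^2.$$
Hence
$$X\le\frac{D_0}{\sqrt{c_0u}}+\frac{\sqrt{22}}{q^{3/4}u^{1/4}}\,Y\le\frac{D_0}{\sqrt{c_0u}}+\kappa_2Y.$$

For $p=\infty$, we have $I_t=4\zeta_t\|e_t\|_\infty+12\|e_t\|_\infty^2$. By Cauchy–Schwarz, $c_0X^2\le D_0^2/u+4XY+12Y^2$. Solving this quadratic inequality gives
$$X\le\frac{D_0}{\sqrt{c_0u}}+\frac{2+\sqrt{4+12c_0}}{c_0}\,Y\le\frac{D_0}{\sqrt{c_0u}}+\kappa_\infty Y.$$

Finally, $(c_0u)^{-1/2}=2q^{-1/4}u^{-3/4}$. Multiplying by $\lambda^n$ and applying Lemma B.1 proves the proposition. □

## C Proof of Theorem 3.8

### C.1 Setup

Both examples have one action and zero rewards. Thus $T=\gamma P$ and $Q^\star=0$, and the tabular class has $\varepsilon_\eta=0$. For an angle $\varphi\in(0,\pi/2]$ with $q\varphi^2\le u$, define
$$\mu=q+\eta(1+u)e^{i\varphi}.$$
Then $|\mu-1|\ge\eta(1+u)\sin\varphi$, and
$$|\mu|^2=(1+\eta u)^2-2q\eta(1+u)(1-\cos\varphi)\ge1+\eta u(1-u)>1.$$

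For a complex vector $v$ and a scale $M>0$, take $Q_t=M\operatorname{Re}(\mu^tv)$. The errors are
$$e_t=M\operatorname{Re}(\mu^tc),\qquad c:=\mu v-T_\eta v.$$
At every state with $c(j)=0$,
$$(Z_t-Q_t)(j)=M\operatorname{Re}\big(\mu^t(\mu-1)v(j)\big).$$

We will mark two such states. Let $Y_t$ be the Euclidean norm of $Z_t-Q_t$ on this pair. Give each unmarked state weight $\underline w$, and split the remaining mass equally between the marked states. There will be at most $11/\sqrt u$ unmarked states, so each marked state has weight at least $1/4$. Writing $\|\cdot\|_{p,w}$ for the $w$-weighted $\ell_p$ norm, we get
$$\|Z_t-Q_t\|_{2,w}^2\ge\frac{Y_t^2}4,\qquad \|Z_t-Q_t\|_{1,w}\ge\frac{Y_t}4,\qquad \|Z_t-Q_t\|_\infty\ge\frac{Y_t}2.$$

In both examples, $Y_t\ge c_1M|\mu|^t$ for some $c_1>0$ independent of $t$ and $M$. Since $Y_t\le2\sqrt2E_t$, this implies $E_t\to\infty$.

The loss $\beta\mathcal L_{\rm LC}(x)$ lies between $\|x\|_{1,w}-\beta^{-1}\log2$ and $\|x\|_{1,w}$. Likewise, $\mathcal L_{\rm LSC}(x)$ lies between $\|x\|_\infty-\beta^{-1}\log(2/\underline w)$ and $\|x\|_\infty$. Choose $M$ so large that both additive constants are at most $Y_t/8$ for every $t$. The ratios $\mathcal L(e_t)/\mathcal L(Q_t-Z_t)$ for MSE, LC and LSC are then at most
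$$\frac{4\|e_t\|_{2,w}^2}{Y_t^2},\qquad \frac{8\|e_t\|_{1,w}}{Y_t},\qquad \frac{4\|e_t\|_\infty}{Y_t}.\tag{20}$$
Since $\mathcal L_t^\star=0$, it remains to bound these three quantities.

### C.2 A deterministic cycle

Let $N$ be the smallest multiple of $4$ with $N\ge2\pi\sqrt{\bar q/u}$, and let $\varphi=2\pi/N$. Then $N\le11\sqrt{\bar q/u}$ and $q\varphi^2\le u$.

The unmarked states form the cycle $j\to j+1$ on $\mathbb Z/N\mathbb Z$. The marked states are two additional states, with transitions $h_1\to1$ and $h_2\to N/4+1$. Put
$$v(j)=e^{ij\varphi},\qquad v(h_1)=\frac\gamma{1+u},\qquad v(h_2)=\frac{i\gamma}{1+u}.$$
Then $c(h_1)=c(h_2)=0$, and $|c(j)|=2\eta u$ on the cycle. Since $\sin\varphi\ge4/N$ and $\gamma\ge1/2$,
$$Y_t=M|\mu|^t|\mu-1|\frac\gamma{1+u}\ge\frac{2\eta}NM|\mu|^t.$$
Hence $\|e_t\|_\infty\le uNY_t$. The error is supported on $N$ states of weight $\underline w$, so the quantities in (20) are at most
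$$4\underline wN^3u^2=O(\underline w\,\bar q^{3/2}u^{1/2}),\qquad 8\underline wN^2u=O(\underline w\,\bar q),\qquad 4Nu=O(\bar q^{1/2}u^{1/2}),$$
with absolute constants. This proves the MSE and LSC claims, and the first term of the minimum for LC.

### C.3 A cycle with one slow state

For the other LC bound, we concentrate the error on a single state. Put
$$\vartheta=u^{1/4},\qquad L=\lceil2\pi/\sqrt u\,\rceil,\qquad \varphi=\frac{2\pi-\vartheta}L,\qquad p_0=\frac\varphi\vartheta.$$
Then $L\le8/\sqrt u$, $\sqrt u/2\le\varphi\le\sqrt u$, and $p_0\le u^{1/4}<1$.

The states are $0,\dots,L$. Each state $j\ge1$ moves to $j-1$. State $0$ moves to $L$ with probability $p_0$, and otherwise stays put. Let
$$a=\frac{1+u}\gamma,\qquad \chi=ae^{i\varphi},\qquad v(j)=\chi^{-j}.$$
Since $\mu=q+\eta\gamma\chi$, we have $c(j)=0$ for $j\ge1$. Using $p_0\vartheta=\varphi$,
$$\frac{c(0)}{\eta\gamma}=\chi-1-p_0(\chi^{-L}-1)=(\chi-1-i\varphi)-p_0(\chi^{-L}-1-i\vartheta).$$
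Now $0<a-1\le4u$ and $\chi^{-L}=a^{-L}e^{i\vartheta}$. Therefore
$$|\chi-1-i\varphi|\le4u+\frac{\varphi^2}2\le5u,\qquad |\chi^{-L}-1-i\vartheta|\le4uL+\frac{\vartheta^2}2\le33\sqrt u.$$
It follows that $|c(0)|\le38u^{3/4}$.

Mark the states $1$ and $1+k$, where $k=\lfloor\pi/(2\varphi)\rfloor$. Then $1\le k<L$ and $k\varphi\in[\pi/4,\pi/2]$. For every real $x$,
$$\cos^2x+\cos^2(x-k\varphi)\ge1-\cos(k\varphi)\ge\frac14.$$
Also $|v(j)|\ge a^{-L}\ge e^{-32}$ and $|\mu-1|\ge\sqrt u/4$. Thus
$$Y_t\ge\tfrac18e^{-32}\sqrt u\,M|\mu|^t,\qquad \|e_t\|_{1,w}\le38\,\underline w\,u^{3/4}M|\mu|^t.$$
The second quantity in (20) is $O(\underline w\,u^{1/4})$, with an absolute constant. This completes the proof of Theorem 3.8. □

### C.4 Transfer to standard targets on lazy MDPs

Let $\gamma\ge3/4$ and $q\in(0,1/8]$, and put $\gamma'=(\gamma-q)/(1-q)$. Then $\gamma'\ge1/2$ and $u\le1-\gamma'\le8u/7$. Construct either example with discount $\gamma'$ and kernel $P'$. Define a stochastic kernel $P$ by
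$$\gamma P=qI+(1-q)\gamma'P'.$$
The new MDP satisfies Assumption 3.3(b), and its Bellman operator equals the relaxed operator of the example. The same sequence therefore satisfies (1) with standard targets and diverges. The bounds on $\alpha$ change only by an absolute constant.
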